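# A Short Proof of the Forest Hierarchy for the Quadratic Minimum Spanning Tree Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pereira, Gendreau and da Cunha formulated the quadratic minimum spanning tree problem with variables for all forests of $K$ edges. They proved that the linear relaxations, projected onto their common variables, are nested as $K$ runs through the factors of $n-1$, where $n$ is the number of vertices. We give a one-paragraph proof, valid for every connected graph and all $1\le K\le n-1$. It consists of writing down the edges of a forest $K$ times and cutting the list into equal pieces. We also give short proofs of two companion results. The two direct Lagrangian subproblems are NP-hard for each fixed $K\ge3$. The variable splitting dual attains the linear programming bound, and does so even with all splitting multipliers set to zero.

**Keywords:** Quadratic 0-1 programming, Spanning trees, Extended formulations, Lagrangian relaxation

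## 1 Introduction

Let $G=(V,E)$ be a simple connected graph with $n\ge2$ vertices and $m$ edges, and let $Q=(q_{ij})_{i,j\in E}$ be a real matrix. The quadratic minimum spanning tree problem (QMSTP) asks for a spanning tree $T\subseteq E$ of least cost

$$\sum_{i,j\in T}q_{ij}.$$

The problem is NP-hard [2], and exact algorithms for it depend on good lower bounds. This paper concerns the hierarchy of linear programming (LP) bounds due to Pereira, Gendreau and da Cunha [12].

### 1.1 Literature Review

The bounds of Assad and Xu [2] and of Öncan and Punnen [11] build on the procedure of Gilmore [7] and Lawler [9]. That procedure charges each edge its least interaction cost with a spanning tree containing it. Pereira et al. [12] obtained a bound dominating these from a partial application of the reformulation-linearization technique (RLT) [1]. They then replaced single edges by forests of $K$ edges. Their central result, Proposition 3, says that the resulting relaxations are nested. All our references to their statements and proofs are to the manuscript of December 2013.

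Their proof passes from level $L$ to level $K$ by spreading the variables of each forest over all its $\binom LK$ subforests, normalized by $\binom{L-1}{K-1}$. Three summation identities then verify three families of constraints, and the remaining families are treated by analogy. We know of no other proof. Later work includes second level RLT bounds [13], bounds from compact formulations [14], and semidefinite bounds [4]. The overview in [14] describes the hierarchy without reproving it.

Several ideas used below are borrowed:

- Passing the variables of a forest to its subforests is the idea of [12].
- Cutting a list into equal pieces is a standard device, familiar from McNaughton's wrap-around rule in scheduling [10].
- Dualizing symmetry constraints, which amounts to adding a skew-symmetric matrix to $Q$, is classical; see [3, 8, 14].
- Proposition 3 below is in the spirit of the leveling procedure of [2], which seeks to equalize the charges of the edges. Its proof extends to fractional points a redundancy that [12] notes for integer points.

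### 1.2 Outline of the Paper and Main Contributions

In Section 2.1 we prove the hierarchy theorem for all $1\le K<L\le n-1$, without assuming that $K$ and $L$ divide $n-1$. The proof uses at most $L$ subforests of each forest, and each edge is covered $K$ times simply because it was written $K$ times. It needs no binomial count, no summation identities, no constraint-by-constraint check and no cited result.

The next two sections shorten the arguments that accompany the theorem in [12]. Section 2.2 proves the two NP-hardness results, for fixed $K\ge3$, by one direct reduction. Section 2.3 proves that the variable splitting dual equals the LP bound, without the integrality results for lifted polytopes used in [12]. It also gives a formula for the bound in which monotonicity in $K$ is evident.

## 2 Formulations, Linear Programming and Lagrangian Bounds

We identify forests with their edge sets. For $1\le K\le n-1$, let $E^K$ be the set of all forests of $K$ edges, and $E_i^K$ the set of those containing edge $i$. For $S\subseteq V$, let $E(S)$ be the set of edges with both ends in $S$. For $\tau\in\mathbb R^E$ and $A\subseteq E$, write $\tau(A)=\sum_{i\in A}\tau_i$.

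For a forest $H$, let $C_H$ be the set of pairs $(\sigma,\tau)\in\mathbb R\times\mathbb R^E$ satisfying

$$
\begin{aligned}
\tau(E)&=(n-1)\sigma,\\
\tau(E(S))&\le(|S|-1)\sigma, && S\subset V,\ |S|\ge2,\\
\tau_i&=\sigma, && i\in H,\\
\tau_i&\ge0, && i\in E.
\end{aligned}\tag{1}
$$

These constraints are linear and homogeneous, and shrinking $H$ only removes some of them. Hence

$$C_H\text{ is a convex cone, and }C_H\subseteq C_I\text{ whenever }I\subseteq H.\tag{2}$$

The set $X=\{\mathbf x:(1,\mathbf x)\in C_\emptyset\}$ is the usual spanning tree polytope.

### 2.1 The Hierarchy of Subgraph Enumeration Formulations

Level $K$ has a vector $(x_i,\mathbf y_i)\in\mathbb R\times\mathbb R^E$ for each edge $i$, where $\mathbf y_i=(y_{ij})_{j\in E}$. It also has a vector $\mathbf u_H=(s_H,\mathbf t_H)\in\mathbb R\times\mathbb R^E$ for each $H\in E^K$. The polytope $P(K)$ is defined by

$$\mathbf x\in X,\tag{3}$$

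$$y_{ij}=y_{ji},\qquad i,j\in E,\tag{4}$$

$$(x_i,\mathbf y_i)=\sum_{H\in E_i^K}\mathbf u_H,\qquad i\in E,\tag{5}$$

$$\mathbf u_H\in C_H,\qquad H\in E^K.\tag{6}$$

This is system (18)–(26) of [12], where the polytope is called $P_2(K)$. Let $Z_K$ be the minimum of $\sum_{i,j}q_{ij}y_{ij}$ over $P(K)$, and let $\operatorname{Proj}_{\mathbf{xy}}$ denote projection onto the variables $(\mathbf x,\mathbf y)$.

**Proposition 1 (hierarchy theorem).** *For all integers $1\le K<L\le n-1$,*

$$\operatorname{Proj}_{\mathbf{xy}}P(L)\subseteq\operatorname{Proj}_{\mathbf{xy}}P(K).$$

*Proof.* Take a point $(\mathbf x,\mathbf y,\mathbf u)$ of $P(L)$. For each $H\in E^L$, write the list of its edges $K$ times in a row, always in the same order, and cut the row into $L$ pieces of length $K$. Copies of an edge are at least $L$ places apart, so each piece is a subforest of $H$ with $K$ edges. Give each piece the vector $\mathbf u_H/K$, and let $\tilde{\mathbf u}_I$ be the total given to $I\in E^K$. Then $\tilde{\mathbf u}$ satisfies (6), by (2). It satisfies (5) with the same $(\mathbf x,\mathbf y)$, because each edge of $H$ lies in exactly $K$ pieces of that row, which together carry $\mathbf u_H$. Constraints (3) and (4) are untouched, so $(\mathbf x,\mathbf y,\tilde{\mathbf u})\in P(K)$. □

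For example, with $H=\{a,b,c,d,e\}$ and $K=3$, the row is

$$abc\mid dea\mid bcd\mid eab\mid cde,$$

and each piece receives $\mathbf u_H/3$.

The two ends of the hierarchy are identified in [12]. We include the verification.

**Corollary 1.** *We have $Z_1\le Z_2\le\dots\le Z_{n-1}$, where $Z_1$ is the partial RLT bound of [12] and $Z_{n-1}$ is the optimal value of QMSTP.*

*Proof.* The inequalities follow from Proposition 1. For $K=1$, constraints (5) and (6) say that $(x_i,\mathbf y_i)\in C_{\{i\}}$. Together with (3) and (4), this is the partial RLT model.

For $K=n-1$, each $H$ is a spanning tree, and its edges use up the whole sum in the first line of (1). Thus (6) says that $s_H\ge0$ and that $\mathbf t_H$ is $s_H$ times the incidence vector of $H$. Given (5), constraint (4) is then automatic, and (3) reduces to $\sum_Hs_H=1$. The objective equals $\sum_Hs_H\sum_{i,j\in H}q_{ij}$, whose minimum is the least cost of a spanning tree. □

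This completes the proof of the main result.

### 2.2 Complexity of the Direct Lagrangian Subproblems

From here on we use the theorem of Edmonds [5] that $X$ is the convex hull of the incidence vectors of spanning trees. It has the following consequence.

> **(E)** A pair $(\sigma,\tau)$ lies in $C_H$ if and only if $\sigma\ge0$ and $\tau$ is $\sigma$ times a convex combination of incidence vectors of spanning trees containing $H$.

Indeed, (1) forces $\sigma\ge0$, and forces $\tau=0$ when $\sigma=0$. When $\sigma>0$, the vector $\tau/\sigma$ is a convex combination of trees. Such a combination equals 1 on $H$ exactly when every tree used contains $H$.

Let $R(K)$ be the problem of minimizing $\sum_{i,j}q_{ij}y_{ij}$ over the 0-1 vectors satisfying (3), (5) and (6). Let $R'(K)$ be the same problem with (3) weakened to $\mathbf x(E)=n-1$. These are the Lagrangian subproblems of Propositions 5 and 6 in [12], with zero multipliers.

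By (E), a solution of either problem selects disjoint forests of $K$ edges, with $n-1$ edges in total, and a spanning tree $T\supseteq H$ for each selected forest $H$. The pair $(H,T)$ costs $\sum_{i\in H}\sum_{j\in T}q_{ij}$. In $R(K)$, the union of the selected forests must also be a spanning tree.

**Proposition 2.** *For each fixed $K\ge3$, both $R(K)$ and $R'(K)$ are NP-hard, even when $K$ divides $n-1$ and $G$ has exactly one cycle.*

*Proof.* We reduce from exact cover by $K$-sets: given a set $U$ of size $Ka$ and $K$-subsets $A_1,\dots,A_p$, decide whether some of them partition $U$. This is NP-complete for $K=3$ [6, problem SP2]. For $K>3$, take an instance with triples, add $a$ disjoint blocks of $K-3$ new elements, and list all unions of one triple with one block. By repeating sets, we may assume that $p$ is a positive multiple of $K$.

Let $G$ be a cycle with edges $e_0,\dots,e_p$, together with one pendant edge for each element of $U$. We identify the pendant edges with these elements. Then $n-1=Ka+p$, and the spanning trees are $T_k=E\setminus\{e_k\}$ for $0\le k\le p$.

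Put $A_0=\{e_1,\dots,e_p\}$. Set $q_{ie_k}=1$ if $i\in A_k$, and $q_{ie_k}=0$ otherwise. Fill the column of one pendant edge so that every row of $Q$ sums to 1, and set the remaining entries to zero. Then $\sum_{j\in T_k}q_{ij}=1-q_{ie_k}$, so the pair $(H,T_k)$ costs $|H\setminus A_k|$.

Given an exact cover, select each of its sets $A_k$ with the tree $T_k$. Also cut $A_0$ into sets of size $K$, and select each with the tree $T_0$. The union of the selected forests is $T_0$, so both problems have a solution of cost zero.

Conversely, in a solution of cost zero to either problem, every selected forest lies in some $A_k$. None contains $e_0$, so they partition the other $n-1$ edges. Those that meet $U$ are among $A_1,\dots,A_p$, and they form an exact cover. □

### 2.3 Lagrangian Bounds Without Splitting Multipliers

To avoid these hard subproblems, Pereira et al. split the variables of each forest into $K$ copies and introduce further multipliers. The bound $Z_K$ can be reached without that step.

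For a skew-symmetric matrix $\theta$, put $q'_{ij}=q_{ij}+\theta_{ij}$ and

$$c_H(\theta)=\min_{T\supseteq H}\ \sum_{i\in H}\sum_{j\in T}q'_{ij},$$

where $T$ ranges over spanning trees. Each $c_H(\theta)$ takes one minimum spanning tree computation.

We use LP duality in the following form. If a linear program has a finite optimum and some of its equations are dualized with free multipliers, then the Lagrangian dual attains the same value. This applies to $P(K)$, which is bounded and, by Section 2.1, nonempty.

**Proposition 3.** *For $1\le K\le n-1$, with $\theta$ ranging over skew-symmetric matrices,*

$$Z_K=\frac{n-1}{K}\,\max_\theta\ \min_{H\in E^K}c_H(\theta).\tag{7}$$

*Proof.* First, given (4)–(6), constraint (3) follows from $\mathbf x(E)=n-1$. To see this, note that each $(x_i,\mathbf y_i)$ lies in $C_\emptyset$ by (2), and hence so does their sum. Since $\sum_iy_{ij}=\mathbf y_j(E)=(n-1)x_j$, that sum is $(n-1)(1,\mathbf x)$. Thus $\mathbf x\in X$. By (5), we may therefore replace (3) by $\sum_Hs_H=(n-1)/K$.

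Now dualize (4). By (5), the objective becomes

$$\sum_{i,j\in E}q'_{ij}y_{ij}=\sum_{H\in E^K}\ \sum_{i\in H}\sum_{j\in E}q'_{ij}t_{Hj}.\tag{8}$$

By (E), its minimum for fixed $\mathbf s\ge0$ is $\sum_Hs_Hc_H(\theta)$. The best $\mathbf s$ puts the whole weight $(n-1)/K$ on a cheapest forest. LP duality gives (7). □

Choosing $T$ before $H$ in (7) gives

$$Z_K=(n-1)\max_\theta\ \min_T\ \Big(\text{mean of the $K$ smallest of the numbers }\textstyle\sum_{j\in T}q'_{ij},\ i\in T\Big).$$

This explains Corollary 1 from the dual side. The mean of the $K$ smallest numbers in a list cannot decrease with $K$. For $K=n-1$ all the numbers are summed, and $\theta$ cancels.

The variable splitting scheme of [12] has additional multipliers $\pi_{ijH}=-\pi_{jiH}$ for $i,j\in H\in E^K$. Its dual function, given by equations (39)–(41) there, is

$$D(\theta,\pi)=\min_T\sum_{i\in T}d_i,\qquad d_i=\min_{H\in E_i^K}\Big(\frac{c_H(\theta)}K+\sum_{j\in H}\pi_{ijH}\Big).$$

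**Corollary 2.** *For $1\le K\le n-1$,*

$$\max_{\theta,\pi}D(\theta,\pi)=\max_\theta D(\theta,0)=Z_K.$$

*Proof.* A spanning tree has $n-1$ edges, so $D(\theta,0)\ge\frac{n-1}K\min_Hc_H(\theta)$. By (7), some $\theta$ has $D(\theta,0)\ge Z_K$.

For the converse, take any $(\theta,\pi)$ and an optimal point of $P(K)$. Then

$$D(\theta,\pi)\le\sum_id_ix_i=\sum_Hs_H\sum_{i\in H}d_i\le\sum_Hs_Hc_H(\theta)\le\sum_{i,j}q'_{ij}y_{ij}=Z_K.$$

The five steps use, in order, Edmonds' theorem with (3), equation (5), the identity $\sum_{i,j\in H}\pi_{ijH}=0$, equation (8) with (E), and symmetry (4). □

This recovers Corollary 1 of [12], which is the case $K=1$. It also recovers the first equality of their Corollary 3, between the Lagrangian dual and $Z_K$. The LP relaxation of their intermediate split formulation is not needed, and we make no claim about it.

## 3 Conclusion

The forest relaxations are nested for two reasons. The constraints attached to a forest define a cone that grows when edges are removed, and a list repeated $K$ times can be cut into pieces of length $K$. The hardness of the direct subproblems for fixed $K\ge3$ already appears on graphs with one cycle. The LP bound at every level is attained with multipliers for the symmetry constraints alone. We have not tested whether this last fact speeds up subgradient methods in practice.

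## References

[1] W. P. Adams and H. D. Sherali. A tight linearization and an algorithm for zero-one quadratic programming problems. *Management Science*, 32(10):1274–1290, 1986.

[2] A. Assad and W. Xu. The quadratic minimum spanning tree problem. *Naval Research Logistics*, 39(3):399–417, 1992.

[3] A. Caprara. Constrained 0-1 quadratic programming: Basic approaches and extensions. *European Journal of Operational Research*, 187(3):1494–1503, 2008.

[4] F. de Meijer, M. Siebenhofer, R. Sotirov, and A. Wiegele. Spanning and splitting: Integer semidefinite programming for the quadratic minimum spanning tree problem. arXiv:2410.04997, 2024.

[5] J. Edmonds. Matroids and the greedy algorithm. *Mathematical Programming*, 1(1):127–136, 1971.

[6] M. R. Garey and D. S. Johnson. *Computers and Intractability: A Guide to the Theory of NP-Completeness*. W. H. Freeman, 1979.

[7] P. C. Gilmore. Optimal and suboptimal algorithms for the quadratic assignment problem. *Journal of the Society for Industrial and Applied Mathematics*, 10(2):305–313, 1962.

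[8] H. Hu and R. Sotirov. The linearization problem of a binary quadratic problem and its applications. arXiv:1802.02426, 2018.

[9] E. L. Lawler. The quadratic assignment problem. *Management Science*, 9(4):586–599, 1963.

[10] R. McNaughton. Scheduling with deadlines and loss functions. *Management Science*, 6(1):1–12, 1959.

[11] T. Öncan and A. P. Punnen. The quadratic minimum spanning tree problem: A lower bounding procedure and an efficient search algorithm. *Computers & Operations Research*, 37(10):1762–1773, 2010.

[12] D. L. Pereira, M. Gendreau, and A. S. da Cunha. Lower bounds and exact algorithms for the quadratic minimum spanning tree problem. Manuscript with supplement, December 2013. Journal version: *Computers & Operations Research*, 63:149–160, 2015.

[13] B. Rostami and F. Malucelli. Lower bounds for the quadratic minimum spanning tree problem based on reduced cost computation. *Computers & Operations Research*, 64:178–188, 2015.

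[14] R. Sotirov and Z. Verchère. The quadratic minimum spanning tree problem: Lower bounds via extended formulations. *Vietnam Journal of Mathematics*, 53(3):699–720, 2025. arXiv:2102.10647.
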